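# Objective branching in optimal time with three objectives, and its complexity with more

Claude

*Autonomous unpublished manuscript*

**Abstract:**
In multi-objective Branch-and-Bound (B&B), objective branching merges local upper bounds into super local upper bounds that define disjoint subproblems. For $N$ local upper bounds, Forget, Gadegaard, Nielsen, Klamroth, and Przybylski compute these points in time $O(N^3f)$, where $f$ is the cost of a dominance test against the lower bound set. We show that with three objectives they can be computed deterministically in time $O(N\log N+Nf)$, for any lower bound set. The number of tests is optimal, and so is the term $N\log N$ in the algebraic computation tree model. With $p\ge4$ objectives, $\Theta(N^2)$ tests are necessary and sufficient if the lower bound set is accessible only through tests. If instead it is described by $F$ hyperplanes and $p$ is fixed, we obtain, up to logarithmic factors, time $O(NF)$ for $p\le5$ and $O(NF^{\lfloor p/2\rfloor})$ for larger $p$. Under the Strong Exponential Time Hypothesis, the exponent $c$ in a bound $O(N^{2-\epsilon}F^c)$ with fixed $\epsilon>0$ must grow linearly with $p$.

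**Keywords:** multi-objective combinatorial optimization; branch & bound; objective branching; local upper bounds; computational complexity

## 1 Introduction

When a decision is judged by several conflicting objectives, one often wants the whole set of non-dominated outcomes. A multi-objective Branch-and-Bound (B&B) algorithm finds this set by comparing a lower bound set with an upper bound set at each node. Frequently only part of the lower bound set is dominated, and the node cannot be fathomed. *Objective branching* exploits this situation by creating subproblems in which the objective values are bounded from above.

For two objectives, this technique was developed by Stidsen, Andersen, and Dammann (2014), Gadegaard, Nielsen, and Ehrgott (2019), and Parragh and Tricoire (2019). For more objectives, the region that remains to be searched is described by local upper bounds (Dächert and Klamroth, 2015; Klamroth, Lacour, and Vanderpooten, 2015), and the subproblems that they define may overlap.

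Forget, Gadegaard, Nielsen, Klamroth, and Przybylski (2020) remove the overlaps by repeatedly replacing two overlapping bounds with their componentwise maximum; see also the journal version, Forget et al. (2022). The result is a uniquely determined set of *super local upper bounds*. Theorem 2 of their 2020 paper bounds the running time by $O(N^3f)$. Here $N$ is the number of local upper bounds dominated by the lower bound set, and $f$ is the cost of one dominance test. With their test, which inspects $F$ hyperplanes, this is $O(N^3F)$. Later work has strengthened multi-objective B&B with probing, cuts, and new branching and node selection rules (Forget and Parragh, 2024; Bauß and Stiglmayr, 2023), but we are not aware of a better bound for the merging step.

The closest geometric result known to us is due to Barba, Beingessner, Bose, and Smid (2013). They merge intersecting bounding boxes or convex hulls of non-crossing plane trees with $n$ vertices in time $O(n\log^2n)$. Their regions are given explicitly. Here the regions are cut out by a lower bound set that may be complicated or known only through tests.

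Avoiding repeated comparisons easily reduces the cubic bound to a quadratic one. This paper determines when one can do better. Its contributions, for a fixed number $p$ of objectives, are the following:

1. For $p=3$, we give a deterministic algorithm that uses $O(N)$ dominance tests and $O(N\log N)$ further operations (Theorem 1). Neither term can be improved, the second in the algebraic computation tree model (Theorem 4 and Proposition 3).

2. For $p\ge4$, we show that the worst-case number of tests is $\Theta(N^2)$ when tests are the only access to the lower bound set. This holds even for polyhedral bound sets and randomized algorithms (Proposition 2 and Theorem 4).

3. Given a description by $F$ hyperplanes, we obtain time $O(NF\log^{p+2}(NF))$ for $p\in\{4,5\}$ and $O(NF^{\lfloor p/2\rfloor}\log^{2p+2}N)$ for $p\ge6$ (Theorems 2 and 3).

4. Assuming the Strong Exponential Time Hypothesis, we show that an exponent of $F$ linear in $p$ is unavoidable once the exponent of $N$ is a constant below two (Theorem 5).

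Section 2 gives the definitions. The tri-objective algorithm is developed in Section 3, and Section 4 treats more objectives. Lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Definitions and notations

For $x,y\in\mathbb R^p$, we write $x\leqq y$, and say that $x$ is *below* $y$, if $x_k\le y_k$ for all $k$. The componentwise minimum and maximum are denoted by $x\wedge y$ and $x\vee y$. The point $y[k\leftarrow t]$ is obtained by replacing $y_k$ with $t$, and $e$ is a vector of ones. Throughout, $p$ is fixed. Our algorithms run on a random access machine with unit-cost arithmetic and comparisons.

### 2.1 Bound sets and dominance tests

Let $\mathcal L$ be the lower bound set at a node, and put $\mathcal Q=\mathcal L+\mathbb R^p_{\geqq}$. This set is upward closed: if $x\in\mathcal Q$ and $x\leqq y$, then $y\in\mathcal Q$. A *dominance test* decides whether a given point lies in $\mathcal Q$, at cost $f$. A *hyperplane representation* is a description
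$$\mathcal Q=\{y\in\mathbb R^p\mid n^i\cdot y\ge d^i,\ i=1,\dots,F\},\qquad n^i\geqq0 .$$

Let $\mathcal D$ be the set of local upper bounds that lie in $\mathcal Q$, and let $N=|\mathcal D|\ge2$. The set $\mathcal D$ is an *antichain*: none of its points is below another. As in Forget et al. (2020), the input consists of $\mathcal D$ and the lower bound set.

### 2.2 Super local upper bounds

Two points $x,y$ *overlap* if $x\wedge y\in\mathcal Q$, that is, if some point of $\mathcal Q$ is below both. Overlap is preserved when either point is increased. *Merging* two overlapping points replaces them with $x\vee y$.

**Definition 1.** *A point is* generated *if it belongs to $\mathcal D$ or equals $x\vee y$ for two overlapping generated points $x,y$. A finite set $\mathcal T$ is a* separated cover *if every point of $\mathcal D$ is below a point of $\mathcal T$ and no two distinct points of $\mathcal T$ overlap.*

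All generated points lie in $\mathcal Q$. We need the uniqueness theorem of Forget et al. (2020) in the following form. The induction is the one used by Barba et al. (2013).

**Proposition 1.** *There is exactly one separated cover $\mathcal S$ consisting of generated points. Every sequence of merges that starts from $\mathcal D$ and continues as long as possible ends in $\mathcal S$.*

*Proof.* Such a sequence ends in a separated cover of generated points, so only uniqueness needs proof.

Let $\mathcal T$ be a separated cover. Every generated point is below a point of $\mathcal T$. Indeed, this holds on $\mathcal D$. If $x,y$ overlap and are below $t,t'\in\mathcal T$ respectively, then $t,t'$ overlap, so $t=t'$ and $x\vee y\leqq t$.

Now let $\mathcal T,\mathcal T'$ be separated covers of generated points. For $t\in\mathcal T$, there are $t'\in\mathcal T'$ and $t''\in\mathcal T$ with $t\leqq t'\leqq t''$. As $t\in\mathcal Q$, the points $t,t''$ overlap, so $t=t''=t'$. By symmetry, $\mathcal T=\mathcal T'$. □

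The set $\mathcal S$ is the *set of super local upper bounds*. It is the output of Algorithm 3 of Forget et al. (2020).

Finding the connected components of the overlap relation on $\mathcal D$ is not enough to compute $\mathcal S$. For example, let $\mathcal Q=\{y\geqq-6e\mid y_1+y_2+y_3\ge0\}$. The points $(4,0,0)$ and $(0,4,0)$ overlap. The point $(5,3,-6)$ overlaps neither of them, but it overlaps their maximum $(4,4,0)$.

## 3 Objective branching with three objectives

In this section $p=3$, and the only property of $\mathcal Q$ that we use is that it is upward closed. The case $p=2$ follows by adding a constant coordinate.

The difficulty is that one merge can invalidate many earlier negative tests. We therefore work in rounds and record the newly created points in batches. For each merged point, the record supplies at most six candidates that need to be tested. We will show that a batch of $a$ points can be recorded with $O(a+a\log(1+N/a))$ tests. We will also show that the batch size at least halves in each round, as the number of components does in Borůvka's spanning tree algorithm.

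### 3.1 Complete classes

The algorithm maintains a partition of $\mathcal D$ into *classes*, starting from singletons. The *top* of a class is the componentwise maximum of its members. Classes are merged only when their tops overlap, so every top is generated.

For a class with top $r$ and for each $k$, we store a member $u$ with $u_k=r_k$, called its *$k$-extreme point*. A union-find structure maintains this information in $O(\log N)$ time per operation.

**Definition 2.** *A class is* complete *if it contains every point of $\mathcal D$ below its top.*

Singletons are complete because $\mathcal D$ is an antichain. To restore completeness after a merge, we use a sparse graph, similar to those associated with three-dimensional orders by Schnyder (1989).

**Lemma 1.** *In time $O(N\log N)$, one can construct a graph $G$ on $\mathcal D$ with at most $3N$ edges such that, for every $y\in\mathbb R^3$, the points below $y$ induce a connected or empty subgraph.*

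*Proof.* Process $\mathcal D$ by nondecreasing third coordinate. Keep in a balanced search tree the *staircase*, consisting of the processed points whose projections on the first two coordinates are minimal. Before updating the staircase with a new point $u$, join $u$ to the following staircase points, when they exist:

- the point $w$ with the largest $w_1$ subject to $w_1\le u_1$;
- the point $w$ with the largest $w_2$ subject to $w_2\le u_2$;
- all points $w$ with $w_1>u_1$ and $w_2>u_2$.

Points of the last kind leave the staircase permanently. This gives the size and time bounds.

Suppose that $u$ and some earlier point are below $y$. Then some point $w$ of the staircase is below $y$ when $u$ is processed. If $w_1\le u_1$, the first neighbor in the list has first coordinate at most $u_1$ and second coordinate at most $w_2$, so it is below $y$. The case $w_2\le u_2$ is symmetric. In the remaining case, $w$ itself is a neighbor of $u$. Hence every point below $y$, except the earliest, has an earlier neighbor below $y$. □

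**Lemma 2.** *There is an operation Complete$(K)$ that merges a class $K$ with classes whose tops overlap its current top, until it is complete. It makes no dominance test, and it makes no merge if $K$ is already complete. Any $O(N)$ calls, interleaved with other merges, take total time $O(N\log N)$.*

*Proof.* Give each class three meldable min-heaps $H_1,H_2,H_3$, which are melded when classes merge. For every ordered pair $(u,w)$ of neighbors in $G$, initially place a token for $w$ in the heap $H_1$ of $\{u\}$. In $H_k$, this token has key $w_k$.

Let $r$ denote the current top of $K$. While some heap $H_k$ of $K$ has minimum key at most $r_k$, extract that token, say for $w$. If $k<3$, put it in $H_{k+1}$. If $k=3$, discard it, and merge $K$ with the class of $w$ unless $w\in K$. Tops only increase, so $w\leqq r$ at this moment. Thus $w\in\mathcal Q$ is below both tops, and the merge is valid. It cannot occur if $K$ is complete.

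At termination, every remaining token of $K$ names a point that is not below $r$, and every discarded token of a member of $K$ names a member of $K$. So no edge of $G$ joins $K$ to a point outside $K$ that is below $r$. By Lemma 1, $K$ is complete.

There are at most $6N$ tokens, and each is extracted at most three times. Each heap operation takes time $O(\log N)$. □

### 3.2 Registering a batch of points

Fix two distinct objectives $k,l$. A point $v$ *crosses* $u\in\mathcal D$ if
$$u_k<v_k\quad\text{and}\quad v[k\leftarrow u_k]\in\mathcal Q.$$
Finding all points crossed by $v$ would take a binary search, and hence $O(N\log N)$ tests over the whole algorithm. The next lemma obtains the part of this information that is needed at a lower cost.

**Lemma 3.** *After $O(N\log N)$ preprocessing of $\mathcal D$, the following is possible for any list $A$ of $a$ generated points, $1\le a\le N$. With $t=O(a+a\log(1+N/a))$ tests and $O((a+t)\log N)$ further operations, one computes numbers $\lambda(v)\le v_k$, $v\in A$, such that:*

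*(a) $v[k\leftarrow\lambda(v)]\in\mathcal Q$ for all $v\in A$;*

*(b) if $v\in A$ crosses $u\in\mathcal D$ and $v_l\le u_l$, then some $g\in A$ satisfies $\lambda(g)\le u_k<g_k$ and $v_l\le g_l\le u_l$.*

*Proof.* Let $x_0=\min_{u\in\mathcal D}u_k$. Process $A$ by nonincreasing $l$th coordinate, and maintain on $[x_0,\infty)$ the function
$$h(x)=\min\{g_l\mid g\text{ processed},\ \lambda(g)\le x<g_k\},\qquad\min\emptyset=\infty.$$
It is stored in a balanced search tree as a partition into half-open *pieces*, on each of which it is constant.

To process $v$, split the piece containing $v_k$ at $v_k$. Visit the pieces to the left of $v_k$ from right to left. For a piece $[\alpha,\beta)$, test whether $v[k\leftarrow\alpha]\in\mathcal Q$, and stop at the first failure. If no test fails, set $\lambda(v)=x_0$.

Otherwise, let $[\alpha,\beta)$ be the piece at which the test fails. Then $v[k\leftarrow\beta]\in\mathcal Q$, since $\beta$ either equals $v_k$ or passed the preceding test. Consider
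$$W=\{u\in\mathcal D\mid\alpha\le u_k<\beta,\ v_l\le u_l<h(\alpha)\},$$
ordered by nonincreasing $u_k$. The points of $W$ crossed by $v$ form a prefix. Its length $\mu(v)$ is found with $O(1+\log(1+\mu(v)))$ tests by doubling and bisection (Bentley and Yao, 1976). Let $\lambda(v)$ be the $k$th coordinate of the last point of the prefix, or $\beta$ if the prefix is empty.

In both cases, make $[\lambda(v),v_k)$, if it is nonempty, a single piece of value $v_l$. Because of the processing order, this updates $h$ correctly.

Property (a) holds by construction. For (b), consider the moment just before $v$ is processed. If $h(u_k)\le u_l$, take the point $g$ that attains $h(u_k)$. Otherwise, we claim that $\lambda(v)\le u_k$, so that $g=v$ works. This is clear if no test fails or if $u_k\ge\beta$. In the remaining case, $u_k>\alpha$, because $v$ crosses $u$ and the test at $\alpha$ failed. Hence $h(\alpha)=h(u_k)>u_l$. So $u$ belongs to $W$, and thus to the prefix.

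We now count tests. Every piece that passes its test is deleted, and each $v$ creates at most two pieces. The visits therefore cost $O(a)$ tests in total. Once a point $u$ has been in a prefix, $h(u_k)\le u_l$ holds from then on, so $u$ belongs to no later set $W$. Thus $\sum_v\mu(v)\le N$, where $\mu(v)=0$ if no test fails. By concavity,
$$\sum_{v\in A}\log(1+\mu(v))\le a\log(1+N/a).$$

Finally, $W$ is never listed. In the preprocessing, build a balanced tree whose leaves are the points of $\mathcal D$, ordered by coordinate $k$. Mark the leaves in order of coordinate $l$, store at each node the number of marked leaves under it, and retain every version by copying the changed path. This takes time $O(N\log N)$. The difference of two versions gives the counts for the points whose $l$th coordinate lies in a prescribed interval. The size of $W$ and its $j$th element are therefore found by $O(1)$ descents, in time $O(\log N)$. □

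To *register* a batch of tops of complete classes, apply Lemma 3 for each of the six ordered pairs $(k,l)$, obtaining numbers $\lambda_{kl}(v)$. Registered points are never removed. Each registered point $v$ remembers a member of its class, and $K(v)$ denotes the current class of that member. Since the class was complete at registration and classes only grow,
$$K(v)\text{ contains all points of }\mathcal D\text{ below }v,\text{ and }v\text{ is below the top of }K(v).\tag{1}$$

### 3.3 Six candidates for a merge

**Definition 3.** *Let $u$ be the $k$-extreme point of a class $K$, and let $l\ne k$. The $(k,l)$-guard of $K$ is a registered point $g$ that maximizes $g_l$ subject to $\lambda_{kl}(g)\le u_k<g_k$ and $g_l\le u_l$, if such a point exists. Ties are broken arbitrarily.*

A guard is found by shooting a ray downwards from $(u_k,u_l)$ among the segments $[\lambda_{kl}(g),g_k)\times\{g_l\}$. Giyora and Kaplan (2009) maintain $n$ disjoint horizontal segments under insertions, deletions, and vertical ray shooting in $O(\log n)$ worst-case time per operation. To meet their assumptions, replace coordinates with ranks, close each nonempty segment half a rank before its right end, and lower the segments by distinct amounts smaller than one. As $O(N)$ points will be registered, inserting a segment or finding a guard takes time $O(\log N)$.

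If $K$ has top $r$, its $(k,l)$-guard satisfies $g_k>r_k$. Hence $g$ is not below $r$, and $K(g)\ne K$ by (1). If $g$ overlaps $r$, then (1) also shows that $K$ and $K(g)$ may be merged.

**Lemma 4.** *If no guard of a class $K$ overlaps its top $r$, then every registered point that overlaps $r$ is below $r$.*

*Proof.* Suppose that a registered point $v$ overlaps $r$ and has $v_k>r_k$. Let $u$ be the $k$-extreme point of $K$. Since $r\wedge v\leqq v[k\leftarrow u_k]$, the point $v$ crosses $u$.

If $u\leqq v$, then (1) gives $K(v)=K$ and $v\leqq r$, a contradiction. So $v_l<u_l$ for some $l\ne k$. Apply Lemma 3(b) to the batch of $v$. It shows that the $(k,l)$-guard $g$ exists and that
$$v_l\le g_l\le u_l\le r_l.$$

Let $m$ be the third objective. In the coordinate order $(k,l,m)$,
$$r\wedge g=(u_k,\ g_l,\ \min\{r_m,g_m\}).$$
If $g_m\le r_m$, this point is $g[k\leftarrow u_k]$, which lies in $\mathcal Q$ by Lemma 3(a). Otherwise it is $(r_k,g_l,r_m)\geqq r\wedge v$, and again it lies in $\mathcal Q$. Thus $g$ overlaps $r$, a contradiction. □

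### 3.4 An algorithm with a linear number of tests

**Algorithm 1** Super local upper bounds with three objectives

```
Input: D and a dominance test for Q
 1: create the singleton classes and declare them active
 2: while there is an active class do                    (one round)
 3:     register the tops of the active classes as one batch
 4:     for each active class K not yet merged in this round do
 5:         repeat
 6:             Complete(K)
 7:             test each guard of K for overlap with the top of K
 8:             if a guard overlaps it, pick one such g and merge K(g) into K
 9:         until no overlap was found in line 7
10:     end for
11:     declare active exactly the current classes created in this round
12: end while
Output: the tops of all classes
```

Number the rounds from $0$. Let $a_j$ be the number of classes active at the start of round $j$, and let $V_j$ be the set of points registered in rounds $0,\dots,j$. By Lemmas 2 and 4, when the loop in lines 5–9 ends in round $j$ with a class $K$ of top $r$,
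$$K\text{ is complete, and every point of }V_j\text{ that overlaps }r\text{ is below }r.\tag{2}$$
Every class active in round $j+1$ is the result of such a loop in round $j$, and so satisfies (2). In particular, line 3 registers only tops of complete classes.

**Lemma 5.** *For every $j$, we have $a_{j+1}\le a_j/2$.*

*Proof.* Let $K'$ be active in round $j+1$. It resulted from a loop in round $j$ that made at least one merge. This loop began with an active class $K$, with top $r$.

Since $K$ was complete, the first merge occurred in line 8. It used a guard $g$ that overlaps $r$ and is not below $r$. If $j\ge1$, then (2) for round $j-1$ gives $g\notin V_{j-1}$. Hence $g$ was registered in round $j$, which is also true if $j=0$. So $g\ne r$ is the top of a second class active in round $j$.

Therefore $K'$ contains at least two classes that were active in round $j$. Distinct classes $K'$ are disjoint, and the claim follows. □

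**Theorem 1.** *For $p=3$ and any lower bound set, Algorithm 1 computes $\mathcal S$ with $O(N)$ dominance tests and $O(N\log N)$ further operations. Its running time is $O(N\log N+Nf)$.*

*Proof.* Lemma 5 gives $a_j\le N/2^j$, so the algorithm terminates. The final tops are generated, and every point of $\mathcal D$ is below one of them.

Every final class is active in some round and takes part in no merge in that round. The loop is therefore run on it, and it satisfies (2) for that round. Consider two distinct final classes with tops $s,t$, active in rounds $i\le j$ respectively. Then $s\in V_j$. If $s$ overlapped $t$, then (2) would give $s\leqq t$, and by completeness the second class would contain the first. Hence the tops form a separated cover, which equals $\mathcal S$ by Proposition 1.

Each execution of line 7 either causes a merge or ends a loop. There are at most $N-1$ merges and at most $\sum_ja_j\le2N$ loops. So line 7 makes at most $18N$ tests. Since $a\log(1+N/a)$ increases with $a$, the number of tests used for registration is
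$$O\Big(\sum_{j\ge0}\frac N{2^j}\big(1+\log(1+2^j)\big)\Big)=O(N).$$
The bound on the other operations follows from Lemmas 1–3 and from the $O(\log N)$ cost of each of the $O(N)$ segment insertions, guard queries, and union-find operations. □

An intersection of $F$ half-spaces in $\mathbb R^3$ can be constructed in time $O(F\log F)$ (Preparata and Muller, 1979). Point location in the projections of its upper and lower boundaries then decides membership in time $O(\log F)$, within the same preprocessing bound (Kirkpatrick, 1983). This gives the following improvement of the bound $O(N^3F)$.

**Corollary 1.** *For $p=3$ and a hyperplane representation of $\mathcal Q$, the set $\mathcal S$ can be computed in time $O((N+F)\log(N+F))$.*

## 4 Objective branching with four or more objectives

For general $p$, we use the insertion scheme that Barba et al. (2013) apply to bounding boxes.

**Algorithm 2** Super local upper bounds by insertion

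```
Input: D and Q
1: T ← ∅
2: for each u in D do
3:     r ← u
4:     while a search finds s in T that overlaps r do
5:         delete s from T and set r ← r ∨ s
6:     end while
7:     insert r into T
8: end for
Output: T
```

No two points of $\mathcal T$ ever overlap, so the output is $\mathcal S$ by Proposition 1. There are $O(N)$ searches, insertions, and deletions. The three results below differ in how the search is implemented.

**Proposition 2.** *For every $p$, the set $\mathcal S$ can be computed with at most $(N-1)^2$ dominance tests and $O(N^2)$ further operations.*

*Proof.* Search by scanning $\mathcal T$. The first search for the $i$th point of $\mathcal D$ makes at most $i-1$ tests. The search after the $j$th merge makes at most $N-j-1$. The total is at most $\binom N2+\binom{N-1}2=(N-1)^2$. □

### 4.1 Four and five objectives

With at most five objectives, every overlap can be detected in a two-dimensional slice of $\mathcal Q$. We use the structure of Overmars and van Leeuwen (1981). It maintains $n$ points in the plane under insertions, deletions, and optimization of a linear function, in time $O(\log^2n)$ per operation.

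**Theorem 2.** *For $p\in\{4,5\}$ and a hyperplane representation of $\mathcal Q$, the set $\mathcal S$ can be computed in time $O(NF\log^{p+2}(NF))$.*

*Proof.* Let $X_k=\{u_k\mid u\in\mathcal D\}$. All generated points lie in the grid $X=X_1\times\dots\times X_p$. Build a balanced binary tree on each $X_k$, and call a product of node ranges a *canonical box*. Each grid point lies in $O(\log^pN)$ canonical boxes, and each box of the grid is a union of $O(\log^pN)$ canonical boxes.

For a generated point $w$ and $k<l$, define
$$Z_{kl}(w)=\{y\in X\mid y\wedge w\in\mathcal Q,\ y_j\ge w_j\text{ for all }j\notin\{k,l\}\}.$$
As $p\le5$, one of the sets $\{j\mid r_j>s_j\}$ and $\{j\mid s_j>r_j\}$ has at most two elements. Thus generated points $r,s$ overlap if and only if
$$s\in Z_{kl}(r)\quad\text{or}\quad r\in Z_{kl}(s)\qquad\text{for some }k<l.\tag{3}$$

When $y_j\ge w_j$ for all $j\notin\{k,l\}$, the value $n^i\cdot(y\wedge w)$ is the minimum of four affine functions of $(y_k,y_l)$ with nonnegative coefficients. The condition $y\wedge w\in\mathcal Q$ then consists of $4F$ linear inequalities in $(y_k,y_l)$. Add the valid inequality $y_l\ge\min X_l$. The inequalities that do not involve $y_l$ restrict $y_k$ to an interval. The others say that $(y_k,y_l)$ lies on or above the upper envelope of $O(F)$ lines, which is computed in time $O(F\log F)$. Treating its edges separately, we write $Z_{kl}(w)$ as a union of $O(F\log^pN)$ *cells*
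$$\{y\in B\mid y_l\ge\alpha y_k+\beta\},\qquad B\text{ a canonical box}.$$

For each triple $(k,l,B)$, maintain two planar multisets, with every entry labeled by the point $s$ from which it comes:

- the points $(s_k,s_l)$ for $s\in\mathcal T\cap B$;
- the points $(\alpha,\beta)$ of all cells with box $B$ of the sets $Z_{kl}(s)$, $s\in\mathcal T$.

Only the nonempty multisets are stored, in a search tree.

To check the first alternative of (3), consider each cell of $Z_{kl}(r)$. Maximize $s_l-\alpha s_k$ over the first multiset of its box, and compare the result with $\beta$. To check the second alternative, consider each canonical box containing $r$. Minimize $\alpha r_k+\beta$ over its second multiset, and compare the result with $r_l$.

Each search, insertion, or deletion thus takes $O(F\log^pN)$ operations on planar multisets of size $O(NF)$, each in time $O(\log^2(NF))$. □

### 4.2 Any fixed number of objectives

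For larger $p$, we count the points that overlap $r$ by inclusion–exclusion. The Brianchon–Gram identity (see Beck and Robins, 2015) states that a full-dimensional polytope $P$ satisfies
$$\mathbf 1_P=\sum_E(-1)^{\dim E}\,\mathbf 1_{C_E}.$$
Here $E$ ranges over the nonempty faces, including $P$, and $C_E$ is the intersection of the facet half-spaces whose boundaries contain $E$. The use of perturbation to shorten such identities appears in Naiman and Wynn (1997).

We also use range trees with the logarithmic method of Bentley and Saxe (1980). For $n$ weighted points in fixed dimension $d$, they support insertions and weight sums over axis-parallel boxes in amortized time $O(\log^{d+1}n)$. A deletion is treated as an insertion of weight $-1$.

**Theorem 3.** *For fixed $p\ge6$ and a hyperplane representation of $\mathcal Q$, the set $\mathcal S$ can be computed in time $O(NF^{\lfloor p/2\rfloor}\log^{2p+2}N)$.*

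*Proof.* If $F>N$, Proposition 2 gives time $O(N^2F)=O(NF^2)$. Assume $F\le N$.

Let $P$ be the intersection of $\mathcal Q$ with the bounding box of $\mathcal D$. Write its inequalities as $n^i\cdot y\ge d^i$, $i=1,\dots,F+2p$. Generated points $r,s$ overlap exactly when $r\wedge s\in P$.

Replace $d^i$ with $d^i-\tau^i$, where $\tau^i$ is the $i$th power of a small $\tau>0$. This gives a full-dimensional polytope $P_\tau$. Any of its defining hyperplanes that share a point have linearly independent normals. Indeed, a dependency $\sum c_in^i=0$ would force the nonzero polynomial $\sum c_i(d^i-\tau^i)$ to vanish, and only the finitely many minimal dependencies need to be considered. Hence $P_\tau$ is simple.

Let $\mathcal J$ be the family of index sets of the inequalities that are tight on the nonempty faces of $P_\tau$. It is the same for all sufficiently small $\tau$. The face belonging to $J\in\mathcal J$ has dimension $p-|J|$. By the upper bound theorem (McMullen, 1970), $|\mathcal J|=O(F^{\lfloor p/2\rfloor})$.

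To compute $\mathcal J$, move from a point of $\mathcal D$ to a vertex by $p$ ratio tests, and traverse the vertex graph by pivoting, treating $\tau$ symbolically. Each comparison asks for the sign, near zero, of a polynomial in $\tau$ with $O(1)$ terms. A pivot therefore takes time $O(F)$, and the total is $O(F^{\lfloor p/2\rfloor+1})=O(NF^{\lfloor p/2\rfloor})$.

For any fixed $y$ and sufficiently small $\tau$, the point $y$ satisfies a perturbed inequality if and only if it satisfies the original one. The Brianchon–Gram identity for $P_\tau$ therefore gives, for every $y$,
$$\mathbf 1_P(y)=\sum_{J\in\mathcal J}(-1)^{p-|J|}\,\mathbf 1\big[n^i\cdot y\ge d^i\text{ for all }i\in J\big].\tag{4}$$

Given $r$, group the points $s\in\mathcal T$ by the set $I=\{k\mid s_k<r_k\}$. Within a group, the inequality $n^i\cdot(r\wedge s)\ge d^i$ reads
$$\sum_{k\in I}n^i_ks_k\ \ge\ d^i-\sum_{k\notin I}n^i_kr_k.\tag{5}$$
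For each pair $(I,J)$, keep a range tree that represents every $s\in\mathcal T$ by its $p$ coordinates and the left-hand sides of (5) for $i\in J$. Its dimension is at most $2p$. One box query counts the points of group $I$ that satisfy (5) for all $i\in J$. By (4), a signed sum of $2^p|\mathcal J|$ such counts is the number of points of $\mathcal T$ that overlap $r$.

To find such a point, label each inserted point by the iteration of line 2 that inserted it. Build a balanced binary tree on the labels $1,\dots,N$, and keep the counting structures separately for the labels under each node. If the count at the root is positive, descend through nodes with positive counts to a leaf. Each search or update involves $O(\log N)$ nodes, and so takes amortized time $O(|\mathcal J|\log^{2p+2}N)$. □

## 5 Lower bounds

Each instance below consists of an antichain $\mathcal D$ in a polyhedron $\mathcal Q$ that has nonnegative normals and is bounded from below. Such a polyhedron equals $\mathcal L+\mathbb R^p_{\geqq}$, where $\mathcal L$ is its non-dominated set. An instance extends to more objectives by appending zero coordinates and constraints $y_k\ge0$.

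Every such $\mathcal D$ arises from an upper bound set. Choose $m_0$ smaller than all coordinates of points of $\mathcal Q$, and $M_0$ larger than all coordinates of points of $\mathcal D$. Let $\mathcal U$ be the finite set of minimal points of
$$\{y\in[m_0,M_0)^p\mid\text{no }u\in\mathcal D\text{ satisfies }y_k<u_k\text{ for all }k\}.$$
Its local upper bounds, in the sense of Klamroth et al. (2015) with outer bound $M_0e$, are the points of $\mathcal D$ and the $p$ points $(M_0e)[k\leftarrow m_0]$. The latter lie outside $\mathcal Q$. The set $\mathcal U$ may be much larger than $\mathcal D$, and it is not part of the input.

### 5.1 The number of dominance tests

**Theorem 4.** *Suppose that $\mathcal Q$ is accessible only through dominance tests, which may be made at arbitrary points. Even if $\mathcal Q$ is known to be polyhedral, a deterministic algorithm computing $\mathcal S$ needs, in the worst case,*

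*(a) at least $N-1$ tests if $p\ge2$;*

*(b) at least $N^2/4$ tests if $p\ge4$ and $N$ is even.*

*A randomized algorithm with error probability at most $1/3$ needs at least one third of these numbers in expectation.*

*Proof.* We construct a polyhedron $\mathcal Q_0\supseteq\mathcal D$ with $t$ *marked* inequalities. No two points of $\mathcal D$ will overlap for $\mathcal Q_0$, while two will overlap for each polyhedron $\mathcal Q_\nu$ obtained by omitting one marked inequality.

A point of $\mathcal Q_\nu\setminus\mathcal Q_0$ violates only the omitted inequality, so these $t$ sets are pairwise disjoint. The runs on $\mathcal Q_0$ and $\mathcal Q_\nu$ coincide until a point of $\mathcal Q_\nu\setminus\mathcal Q_0$ is tested, and the correct outputs differ. On $\mathcal Q_0$, a deterministic algorithm must therefore test a point in each set. A randomized algorithm must do so with probability at least $1/3$ for each set. This gives the bounds $t$ and $t/3$.

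For an integer $m$ and $0\le i\le m$, put
$$q^i=(i^2,(m-i)^2),\qquad g_i(x_1,x_2)=(m-i)x_1+ix_2-mi(m-i).$$
Then $g_i(q^j)=m(i-j)^2$, and $g_i$ has positive coefficients for $1\le i<m$.

(a) Let $m=N$, and let $\mathcal D$ consist of the points $u^i=q^i\vee q^{i+1}$, $0\le i<m$. Define $\mathcal Q_0$ by $y\geqq0$ and the marked inequalities $g_i(y)\ge1$, $1\le i<m$. Each $u^i$ is above two distinct points $q^j$, and hence lies in $\mathcal Q_0$. For $i<j$, we have $u^i\wedge u^j\leqq q^{i+1}\notin\mathcal Q_0$. On the other hand, $u^{i-1}\wedge u^i=q^i$ violates only the $i$th marked inequality.

(b) Let $m=N/2+1$ and $M=m^2$, with all indices ranging over $1,\dots,m-1$. Let $\mathcal D$ consist of the points $u^i=(q^i,M,M)$ and $v^j=(M,M,q^j)$. Define $\mathcal Q_0$ by
$$y\geqq0,\qquad g_i(y_1,y_2)\ge0,\qquad g_j(y_3,y_4)\ge0,$$
together with the $N^2/4$ marked inequalities
$$g_i(y_1,y_2)+g_j(y_3,y_4)\ge1.$$
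Since $g_i(M,M)\ge1$, we have $\mathcal D\subseteq\mathcal Q_0$. For $i\ne i'$, the point $q^i\wedge q^{i'}$ is below $q^i$ and differs from it, so $g_i$ is negative there. Thus $u^i,u^{i'}$ do not overlap, and likewise for two points $v^j,v^{j'}$. Finally, $u^i\wedge v^j=(q^i,q^j)$ violates exactly the marked inequality with indices $(i,j)$. □

### 5.2 The running time with a hyperplane representation

Ben-Or (1983) proved that an algebraic computation tree deciding a subset of $\mathbb R^N$ with $c$ connected components has depth $\Omega(\log c)-O(N)$.

**Proposition 3.** *For $p\ge2$, computing $\mathcal S$ requires $\Omega(N\log N)$ operations in the algebraic computation tree model, even if $F=p+1$.*

*Proof.* For distinct $x_1,\dots,x_N\in[0,2N]$, take the points $(x_i+1,-x_i)$ and $\mathcal Q=\{y\geqq-2Ne\mid y_1+y_2\ge0\}$. Two points overlap exactly when $|x_i-x_j|\le1$. Hence $|\mathcal S|=N$ if and only if all gaps between the $x_i$ exceed one.

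Consider the tree that checks $x\in[0,2N]^N$ and then accepts if $|\mathcal S|=N$. It accepts vectors with all gaps larger than one in each of the $N!$ orders. A path between two such vectors with different orders contains a vector whose smallest gap is one, and this vector is rejected. The accepted set therefore has at least $N!$ components. □

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for every $\gamma>0$ there is a $\kappa$ such that $\kappa$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$. The next reduction splits the variables into two halves, following Williams (2005).

**Theorem 5.** *Assume SETH. For every $\epsilon\in(0,1)$ there are $\delta>0$ and $p_0$ such that, for every fixed $p\ge p_0$, no word RAM algorithm computes $\mathcal S$ from $\mathcal D$ and a hyperplane representation in time $O(N^{2-\epsilon}F^{\delta p})$. This holds even for integer data with $O(\log N)$ bits.*

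*Proof.* Choose $\kappa$ for $\gamma=\epsilon/5$. Set $\delta=\epsilon/(18\kappa)$ and $p_0=4\kappa+2$. For $p\ge p_0$, let $h=\lfloor(p-2)/4\rfloor$, so that $h\ge\kappa$ and $4h+2\le p\le9h$. We construct an instance in dimension $4h+2$.

Take a $\kappa$-CNF formula with $n$ variables and $O(n^\kappa)$ distinct clauses. After adding a constant number of variables, split the variables into $2h$ groups of equal size. Encode an assignment of group $i$ by $x_i\in\{0,\dots,B-1\}$, where $B=2^{n/(2h)}$. For $x\in\{0,\dots,B-1\}^h$, put
$$\phi(x)=\Big(x_1,x_1^2,\dots,x_h,x_h^2,\ -\sum_{i=1}^h(x_i+x_i^2)\Big).$$
These coordinates sum to zero, and they have absolute value less than $M=hB^2$. Let $\mathcal D$ consist of all points $(\phi(x),Me)$ and all points $(Me,\phi(x))$. This is an antichain of size $N=2^{n/2+1}$.

For $y\in\mathbb R^{4h+2}$, let $\sigma_1,\sigma_2$ be the coordinate sums of its two halves. Let $y_i',y_i''$ be the coordinates in the positions of $x_i,x_i^2$, where the second half represents groups $h+1,\dots,2h$. Define $\mathcal Q$ by $y\geqq-Me$, $\sigma_1\ge0$, $\sigma_2\ge0$, and the following inequalities. For each clause, let $J$ be the set of at most $\kappa$ groups that it meets. For each assignment $(\alpha_i)_{i\in J}$ of these groups that falsifies the clause, impose
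$$\sum_{i\in J}\big(y_i''-2\alpha_iy_i'+\alpha_i^2\big)+2B(\sigma_1+\sigma_2)\ge1.\tag{6}$$
All normals are nonnegative, and $F=O(n^\kappa B^\kappa)$.

At a point of $\mathcal D$, the summands in (6) from the half equal to $\phi(x)$ are squares. There are at most $h$ other summands, each at least $-2BM$. The left-hand side is therefore at least $-2hBM+2B(2h+1)M\ge1$. Hence $\mathcal D\subseteq\mathcal Q$.

The minimum of two distinct points of the same kind has $\sigma_1<0$ or $\sigma_2<0$, so these points do not overlap. Two points of different kinds encode a full assignment $(x_1,\dots,x_{2h})$. Their minimum has $\sigma_1=\sigma_2=0$, and (6) becomes
$$\sum_{i\in J}(x_i-\alpha_i)^2\ge1.$$
Thus they overlap exactly when the assignment satisfies every clause. The formula is satisfiable if and only if $|\mathcal S|<N$.

All numbers have $O(n)=O(\log N)$ bits. Since $h\ge\kappa$, the instance is built in time $2^{n/2}n^{O(1)}$. Moreover,
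$$F^{\delta p}\le n^{O(1)}2^{9\kappa\delta n/2}=n^{O(1)}2^{\epsilon n/4}.$$
An algorithm with the stated running time would therefore decide $\kappa$-SAT in time $2^{(1-\epsilon/4)n}n^{O(1)}=O(2^{(1-\epsilon/5)n})$. This contradicts the choice of $\kappa$. □

## 6 Conclusion

With three objectives, the set of super local upper bounds can be computed in time $O(N\log N+Nf)$. Up to a constant factor, this is the cost of sorting the local upper bounds and testing each of them once. From four objectives on, quadratically many dominance tests are needed in the worst case. A hyperplane representation restores a nearly linear dependence on $N$ for every fixed number of objectives.

These are worst-case results for the branching step at one node. The subproblems are the same as those of Forget et al. (2020), so the size of the B&B tree is unchanged, and the algorithms have not been evaluated experimentally. Two questions remain open: the smallest $p$ for which time $O(NF)$, up to logarithmic factors, becomes impossible, and the exact growth rate of the exponent of $F$.
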